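\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
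\newcommand{\test}{\mathfrak{T}}
\newcommand{\lr}{\mathfrak{L}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dettwo}{\operatorname{det}_2}
\newcommand{\op}{\textnormal{op}}
\newcommand{\HS}{\textnormal{HS}}
\newcommand{\Tr}{\textnormal{Tr}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title{\bfseries\Large Separation of Measure in Finite Samples\\ by Gaussian Kernel Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel Gaussian embeddings send distinct non-atomic distributions to mutually singular Gaussian measures. It has been unclear whether a test can profit from this, because the embeddings of two finite samples are singular under the null hypothesis too. We prove a finite-sample form of the phenomenon for the Gaussian kernel. The permutation test based on the likelihood ratio of the embeddings, taken against the pooled sample, is well defined with no regularisation. For \emph{any} two disjoint sets of $n$ points in a ball of $\bbR^d$, $d\geq2$, its statistic exceeds the critical value by at least $c\,n^{1+1/d}\rho^2-Cn\log(2n/\delta)$. Here $\rho$ is a metric between the empirical measures that dominates a multiple of the Wasserstein distance, and $\delta\leq 1$ bounds the interpoint distances from below. The test therefore has a polynomial separation boundary with a fixed bandwidth and no smoothness assumption, and on an algebraic variety it adapts to the intrinsic dimension. The same kernel with a polynomially small ridge has no polynomial boundary. The exponent $1+1/d$ is exact: for samples from bounded densities, the normalised excess converges to an affine invariant divergence built from the pluricomplex energy.

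\medskip
\noindent\textbf{MSC2020 classes:} 62G10, 62G20, 62H15, 46E22, 60G55, 32U20
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from unknown distributions $\bbP$ and $\bbQ$ on a set $\cX$. We wish to decide between
\[
H_0:\bbP=\bbQ\qquad\textnormal{and}\qquad H_1:\bbP\neq\bbQ
\]
with no model for either distribution. On the line, this can be done by comparing distribution functions \cite{smirnov}. In several dimensions, classical solutions count edges in a graph built on the pooled sample \cite{friedman,henze}.

Kernel tests compare the samples inside a reproducing kernel Hilbert space (RKHS). The Maximum Mean Discrepancy (MMD) \cite{gretton} uses the distance between the embedded means. A fixed smooth kernel makes it insensitive to differences at fine scales, and there are two established remedies. One shrinks the bandwidth with $n$ \cite{liyuan,schrab}. The other whitens the mean difference by a regularised covariance operator \cite{harchaoui,hagrass,lacroix}. The two are compared in \cite{hagrass26}. In both, a parameter sets the resolution, and it has to be tuned or aggregated over.

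Santoro, Waghmare and Panaretos \cite{swp} discovered that a fixed kernel holds much more than its mean embedding reveals. The Gaussian measures whose covariances are the kernel covariance embeddings of two distinct non-atomic distributions are mutually singular. They call this the \emph{separation of measure phenomenon}. Santoro and Panaretos \cite{sp} built a test on it. Their statistic is the relative entropy of the embedded Gaussians with a ridge $\gamma$ added to the covariances, and at the population level it diverges under $H_1$ as $\gamma\to0$. However, their guarantees require $\gamma^4n\to\infty$, and their power bound does not use the divergence. As they point out, it is best when the ridge does not vanish at all. They ask for a lower bound in which a diverging factor multiplies a distance between the distributions.

To affect a test, such a bound must hold for the data, and here there is an obstacle. The embeddings of two disjoint finite samples live on different subspaces, so they are singular whether or not $H_0$ holds. The empirical relative entropy thus diverges under both hypotheses. The purpose of this paper is to show that the phenomenon nevertheless has a precise finite-sample counterpart, which appears when the ridge is removed altogether.

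\paragraph{Contributions.}
We work with the Gaussian kernel, and compare each embedded sample with the embedded pooled sample, as in the classical likelihood ratio test for two covariance matrices \cite{wilks}. The part of this statistic that diverges as $\gamma\to0$ does not depend on the labels, so the permutation test has an unregularised version. Our main result, Theorem~\ref{thm:main}, is a deterministic inequality for it. The observed statistic exceeds its critical value by a multiple of $n^{1+1/s}\rho^2(\bbP_n,\bbQ_n)$, up to a remainder of order $n\log n$ when the points are polynomially separated. Here $\rho$ is a multiscale version of the Wasserstein distance, and $s$ is the dimension of an algebraic variety containing the data, or $2$ if that is larger. This gives uniform power at separation $n^{-1/(2s)}\sqrt{\log n}$, with no density or smoothness assumption (Theorem~\ref{thm:power}). For samples from bounded densities we find the exact limit of the normalised excess, which turns out not to depend on the bandwidth (Theorem~\ref{thm:limit}). Finally, we show that the ridge has a real cost. With any ridge of polynomial size, the test of \cite{sp} has trivial power against alternatives whose separation decays at an arbitrarily slow polynomial rate (Proposition~\ref{prop:ridge}).

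The proof rests on two properties of Gaussian Gram matrices which, to our knowledge, are new. Their eigenvalues cannot cluster, however the points are placed and weighted (Proposition~\ref{prop:spacing}). And the expected log-determinant of a random principal submatrix is a concave function of the inclusion probabilities, up to an entropy term (Lemma~\ref{lem:concave}).

\section{Background}

We write $\|\cdot\|_{\op}$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\Tr}$ for the operator, Hilbert--Schmidt and trace norms, $\preceq$ for the positive semidefinite order, and $[\bA,\bB]=\bA\bB-\bB\bA$. For a trace-class operator $\bA$, the Carleman--Fredholm determinant is $\dettwo(\Id+\bA)=\det(\Id+\bA)e^{-\trace\bA}$. The set of Borel probability measures on $\cX$ is $\cP(\cX)$, and $[N]=\{1,\dots,N\}$.

\subsection{The Gaussian Reproducing Kernel Hilbert Space}
Throughout, $k(x,y)=\exp(-\|x-y\|^2/2)$ on $\bbR^d$. Other bandwidths amount to rescaling the data. The complexification of its RKHS $\cH$ can be identified with the Fock space $\cF$ \cite{bargmann}, the Hilbert space of entire functions on $\bbC^d$ with orthonormal basis $\{z^\beta/\sqrt{\beta!}:\beta\in\bbN_0^d\}$. Write $u\cdot z=\sum_ju_jz_j$. The feature vector of $x\in\bbR^d$ is $\phi_x(z)=\exp(x\cdot z-\|x\|^2/2)$, and
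\[
\langle\phi_x,\phi_y\rangle=k(x,y),\qquad\langle f,\phi_x\rangle=e^{-\|x\|^2/2}f(x).
\]
Feature vectors of distinct points are linearly independent. For a unit vector $u\in\bbC^d$, let $a_u=\sum_ju_j\partial/\partial z_j$. Its adjoint $a_u^*$ is multiplication by $\bar u\cdot z$. For $f$ in the linear span of the feature vectors,
\begin{equation}\label{eq:ccr}
a_u\phi_x=(u\cdot x)\phi_x,\qquad\|a_u^*f\|^2=\|a_uf\|^2+\|f\|^2 .
\end{equation}

\paragraph{Kernel Gaussian Embeddings.}
Let $\m_\bbP=\int\phi_x\,d\bbP(x)$ and $\bS_\bbP=\int\phi_x\otimes\phi_x\,d\bbP(x)$. The Gaussian embedding of $\bbP$ is the measure $\cN(\m_\bbP,\bS_\bbP)$ on $\cH$. With $\bS_{\bbQ,\gamma}=\bS_\bbQ+\gamma\Id$, the regularised relative entropy used in \cite{sp} is
\begin{equation}\label{eq:T}
\test_\gamma(\bbP,\bbQ)=\tfrac12\big\|\bS_{\bbQ,\gamma}^{-1/2}(\m_\bbP-\m_\bbQ)\big\|^2-\tfrac12\log\dettwo\Big(\Id+\bS_{\bbQ,\gamma}^{-1/2}(\bS_\bbP-\bS_\bbQ)\bS_{\bbQ,\gamma}^{-1/2}\Big).
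\end{equation}
This divergence was studied in \cite{minh}. The idea of comparing two point sets through regularised Gaussians fitted in an RKHS goes back at least to \cite{kondor}.

\paragraph{A Multiscale Metric.}
For $0<\eps\leq1$, let $\mathrm{BL}_\eps$ be the set of functions $\varphi:\bbR^d\to[-1,1]$ with Lipschitz constant at most $1/\eps$. We measure separation by
\[
\rho(\bbP,\bbQ)=\sup_{0<\eps\leq1}\ \sup_{\varphi\in\mathrm{BL}_\eps}\ \sqrt{\eps}\int\varphi\,d(\bbP-\bbQ).
\]
On a ball of radius $R\geq1$, it is related to the Wasserstein distance $W_1$ by $W_1/R\leq\rho\leq\sqrt{2W_1}$. If $\bbP$ and $\bbQ$ differ by a fixed amount when viewed at resolution $\eps$, then $\rho^2$ is at least of order $\eps$.

\paragraph{Pluricomplex Energy.}
List the multi-indices in order of non-decreasing degree. Let $\cA_n$ consist of the first $n$, and let $\kappa=\kappa_n\sim(d!\,n)^{1/d}$ be the largest degree among them. For a finite set $\cA$ of multi-indices and a tuple $x$ of $|\cA|$ points, let $V_\cA(x)=\det[x_i^\beta]_{i,\,\beta\in\cA}$ be the Vandermonde determinant. If $\cX\subset\bbR^d$ is a closed cube and $v:\cX\to\bbR$ is continuous, the limit
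\begin{equation}\label{eq:tau}
\tau(v)=\lim\ \max_{x\in\cX^n}\Big\{\frac{1}{n\kappa}\log|V_{\cA_n}(x)|-\frac1n\sum_{i=1}^nv(x_i)\Big\}
\end{equation}
exists and is finite along the sequence $n=\binom{\kappa+d}{d}$ \cite{bl10,bb}. It is a normalised logarithm of the weighted transfinite diameter of $\cX$. The \emph{energy} of $\mu\in\cP(\cX)$ is
\[
\cE(\mu)=-\inf_{v\in C(\cX)}\Big\{\tau(v)+\int v\,d\mu\Big\}.
\]
Up to an affine function of $\mu$, this is the pluricomplex energy of \cite{bbgz}; see \cite[Corollary~5.7]{bl12}. For $d=1$ it is $\frac12\iint\log|x-y|^{-1}d\mu\,d\mu$. The existence of \eqref{eq:tau} is the only fact from this theory that our proofs use.

\section{Unregularised Kernel Likelihood Testing}

We will assume that:
\begin{itemize}
\item[\textbf{(A0)}] $\cX\subset\bbR^d$, $d\geq2$, lies in the ball of radius $R\geq1$ about the origin, and $k$ is the Gaussian kernel.
\item[\textbf{(A1)}] For some integer $s\geq2$, some $A_0\geq1$ and all $m\geq0$, the restrictions to $\cX$ of the polynomials of degree at most $m$ form a space of dimension at most $A_0(m+1)^s$.
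\end{itemize}
Condition (A1) always holds with $s=d$ and $A_0=1$. It holds with a smaller $s$ if $\cX$ lies in an algebraic variety of dimension at most $s$, such as a finite union of $s$-dimensional spheres or subspaces. The test does not use the value of $s$.

Let $N=2n$, and let $(z_1,\dots,z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_n)$ be the pooled sample, whose points we take to be distinct. Write $\bbM_n$ for its empirical measure and $K=[k(z_i,z_j)]$ for its Gram matrix. For $S\subseteq[N]$, let $K_S$ be the principal submatrix and $\bbP_S$ the empirical measure indexed by $S$. A \emph{split} is a set $S$ of size $n$. The observed split is $S_0=[n]$, with $\bbP_{S_0}=\bbP_n$ and $\bbP_{S_0^c}=\bbQ_n$.

\begin{definition}
The pooled kernel likelihood ratio of a split $S$ is
\[
\lr_\gamma(S)=\test_\gamma(\bbP_S,\bbM_n)+\test_\gamma(\bbP_{S^c},\bbM_n),\qquad\gamma>0,
\]
and its unregularised version is
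\[
\lr_0(S)=-\tfrac12\log\det K_S-\tfrac12\log\det K_{S^c}.
\]
\end{definition}

To relate the two, note that $\bS_{\bbP_S}+\bS_{\bbP_{S^c}}=2\bS_{\bbM_n}$, so the traces in the two Carleman--Fredholm determinants cancel. Let $\eta\in\{\pm1\}^N$ be the vector of labels of the split. Passing to Gram matrices gives
\begin{equation}\label{eq:gram}
\lr_\gamma(S)=b_\gamma-\tfrac12\log\det(K_S+n\gamma I)-\tfrac12\log\det(K_{S^c}+n\gamma I)+\tfrac1N\eta^\top K(K+N\gamma I)^{-1}\eta,
\end{equation}
where $b_\gamma=\log\det(I+K/(N\gamma))+n\log(n\gamma)$. The last term of \eqref{eq:gram} lies in $[0,1]$ and tends to $1$ as $\gamma\to0$. Hence $\lr_\gamma(S)-b_\gamma-1\to\lr_0(S)$. The singularity of the empirical embeddings is carried entirely by $b_\gamma$, which is the same for every split. We will see that the finite part $\lr_0$ separates the hypotheses.

\subsection{The Two-Sample Test}
Let $P_\sigma$ denote probability with respect to a uniformly random split $S$, with the data held fixed. The critical value and the $p$-value are
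\[
q^\gamma_{1-\alpha}=\inf\{t:P_\sigma(\lr_\gamma(S)\leq t)\geq1-\alpha\},\qquad p_\gamma=P_\sigma\big(\lr_\gamma(S)\geq\lr_\gamma(S_0)\big).
\]
The unregularised test is
\[
\psi_n=\begin{cases}1&\textnormal{if the $z_i$ are distinct and }\lr_0(S_0)>q^0_{1-\alpha},\\0&\textnormal{otherwise.}\end{cases}
\]
Its level is at most $\alpha$ whenever the pooled sample is exchangeable.

\subsection{Theoretical Guarantees}
Near-ties among the data enter our bounds only through a logarithm. Set
\[
\delta=\min\Big\{1,\ \min_{i\neq j}\|z_i-z_j\|\Big\},\qquad\ell=2\log(4NR/\delta).
\]
The main result makes no assumption on how the data were generated.

\begin{theorem}[Finite-sample separation]\label{thm:main}
Assume (A0) and (A1). There are constants $c,C>0$, depending only on $d$, $s$ and $A_0$, such that the following holds with $c_R=cR^{-17}$. For every $n\geq1$, every $2n$ distinct points of $\cX$, every $\alpha\in(0,1)$ and every $0\leq\gamma\leq\lambda_{\min}(K)/n$,
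\begin{equation}\label{eq:main}
\lr_\gamma(S_0)-q^\gamma_{1-\alpha}\ \geq\ c_R\,n^{1+1/s}\rho^2(\bbP_n,\bbQ_n)-Cn\ell\log(e/\alpha),
\end{equation}
and
\begin{equation}\label{eq:pvalue}
p_\gamma\ \leq\ C\exp\Big(-\frac{c_R\,n^{1/s}\rho^2(\bbP_n,\bbQ_n)}{\ell}\Big).
\end{equation}
\end{theorem}

This is a bound of the kind sought in \cite{sp}, but for the observed samples and relative to the critical value. It shows that a kernel of fixed bandwidth resolves differences down to scales of order $n^{-1/s}\ell$. Up to the factor $\ell$, that is the spacing of $n$ evenly spread points in dimension $s$.

The factor $n^{1/s}$ comes from the following property of covariance embeddings. Distribution-free bounds on the \emph{size} of their eigenvalues are known \cite{belkin}. We need a bound on their \emph{ratios}, valid at every level of the spectrum.

\begin{proposition}[Eigenvalue spacing]\label{prop:spacing}
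Assume (A0) and (A1). Let $\bT=\sum_{i=1}^Nw_i\,\phi_{z_i}\otimes\phi_{z_i}$, where $z_1,\dots,z_N\in\cX$ are distinct and the weights $w_i>0$ are arbitrary. For every $\lambda>0$, the interval $[\lambda,N^{1/(8s)}\lambda]$ contains at most $CR^{16}N^{1-1/s}$ eigenvalues of $\bT$, counted with multiplicity. The constant $C$ depends only on $d$, $s$ and $A_0$.
\end{proposition}

The proof of Theorem~\ref{thm:main} runs as follows. Near-concavity of the expected log-determinant yields weights $v_i$ for which a random subset of the data almost maximises $\log\det K_S+\sum_{i\in S}v_i$. Proposition~\ref{prop:spacing} then forces any two almost-maximisers to have similar empirical measures. So if $\bbP_n$ and $\bbQ_n$ are far apart, the two observed samples cannot both be almost-maximisers. Their determinants are then, taken together, much smaller than those of a random split. The weights cancel, since every point lies in exactly one sample. This duality step is a quantitative relative of the proof of equidistribution of Fekete points in \cite{bbw}.

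We turn to power. The observations need not be identically distributed within each sample.

\begin{theorem}[Uniform power]\label{thm:power}
Assume (A0) and (A1), and let $n\geq2$. Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent random points of $\cX$. Let $\bbP$ be the average of the laws of the $X_i$, and $\bbQ$ that of the $Y_i$.
\begin{enumerate}
\item There is a constant $C'$, depending only on $d$, $s$, $A_0$ and $R$, such that for all $b\geq1$,
\[
\rho^2(\bbP,\bbQ)\geq C'b\log(e/\alpha)\,\frac{\log n}{n^{1/s}}\quad\Longrightarrow\quad P(\psi_n=0)\leq P(\delta<n^{-b})+e^{-n\rho^2(\bbP,\bbQ)/64}.
\]
\item Let $\cX=[0,1]^d$. For any sequence of tests of level $\alpha$, there are models of this form with $\delta\geq n^{-2}$ almost surely and $\rho^2(\bbP,\bbQ)\geq n^{-1/d}/16$, against which the power is at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

The tie probability is negligible under a weak condition. Let $\bbM=(\bbP+\bbQ)/2$, and suppose that $(\bbM\otimes\bbM)(\|x-y\|\leq t)\leq Bt^\theta$ for some $\theta>0$ and all $t>0$. Then $P(\delta<n^{-b})\leq4Bn^{2-b\theta}$. This allows fractal measures and mixtures of components of different dimensions. In particular, $\psi_n$ is consistent against every fixed alternative of this kind.

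\begin{remark}
Part 2 shows that the boundary in $\rho$ is minimax up to a factor $\sqrt{\log n}$ over independent samples in a cube. Its proof uses heterogeneous samples, and we make no minimax claim for i.i.d.\ data. For smooth densities, tuned tests attain faster rates than the one proved here \cite{liyuan,schrab,hagrass}.
\end{remark}

\begin{remark}
Since Theorem~\ref{thm:main} is deterministic, $R$ may depend on the data. The theorem therefore applies after rescaling by the median interpoint distance, with $\rho$ computed in the new units. It also applies to data with exponential tails, at the cost of a power of $\log n$. We have not tried to optimise the power of $R$.
\end{remark}

The next result shows that the order $n^{1+1/d}$ in \eqref{eq:main} is exact, and identifies what the statistic estimates.

\begin{theorem}[Exact rate of separation]\label{thm:limit}
Let $d\geq2$, and let the samples be i.i.d.\ from distributions $\bbP$ and $\bbQ$ with bounded densities on a cube $\cX\subset\bbR^d$. For every $\alpha\in(0,1)$,
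\[
\frac{\lr_0(S_0)-q^0_{1-\alpha}}{n^{1+1/d}}\ \longrightarrow\ (d!)^{1/d}J(\bbP,\bbQ)\quad\textnormal{in probability},
\]
where
\[
J(\bbP,\bbQ)=\cE(\bbP)+\cE(\bbQ)-2\,\cE\Big(\frac{\bbP+\bbQ}{2}\Big).
\]
The divergence $J$ is finite, and $J\geq c'\rho^2$ with $c'>0$ depending only on $\cX$. It is unchanged when the same invertible affine map is applied to $\bbP$ and $\bbQ$.
\end{theorem}

To first order, then, the bandwidth is irrelevant, even if it is an arbitrary positive definite matrix. Vandermonde determinants are known to govern kernel matrices when the points are fixed and the bandwidth diverges \cite{flat}. Here they emerge with a fixed bandwidth as the sample grows. The inequality $J\geq c'\rho^2$ is a non-quadratic analogue of the Coulomb transport inequalities of \cite{chm}.

Our last result shows that no polynomial boundary survives if a ridge of polynomial size is kept.

\begin{proposition}[The cost of a ridge]\label{prop:ridge}
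Fix $a\in(0,1/2)$, $b>0$ and $\alpha\in(0,1)$. There are distributions $\bbP^{(n)},\bbQ^{(n)}$ on a fixed line segment, with $\liminf_nn^{a}\rho^2(\bbP^{(n)},\bbQ^{(n)})>0$, such that for i.i.d.\ samples of size $n$:
\begin{enumerate}
\item the power of $\psi_n$ tends to $1$;
\item for every sequence $\gamma_n\in[n^{-b},1]$, the level-$\alpha$ permutation tests based on $\test_{\gamma_n}(\bbP_n,\bbQ_n)$ and on $\lr_{\gamma_n}$ have power tending to $\alpha$. So does the MMD permutation test with the same kernel.
\end{enumerate}
\end{proposition}

Our positive results concern the Gaussian kernel and the pooled statistic. They do not cover the asymmetric statistic $\test_\gamma(\bbP_n,\bbQ_n)$ as $\gamma\to0$. They are informative when $s$ is small compared with $\log n/\log\log n$, and so do not address the high-dimensional experiments in \cite{sp}.

\subsection{Implementation}
If the samples have different sizes, the larger one can be subsampled. In practice the permutation distribution is approximated by $B$ random splits. The chance that any of them reaches the observed value is at most $Bp_0$, which is controlled by \eqref{eq:pvalue}.

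\paragraph{Computational cost.}
Each split requires two Cholesky factorisations, so the test takes $O(Bn^3)$ arithmetic operations. The matrices are severely ill-conditioned, and multiple-precision arithmetic is needed. Lemma~\ref{lem:partial} gives $(K^{-1})_{ii}\leq e^{N\ell}$, so the condition number is at most $N^2e^{N\ell}$, and $O(n\ell)$ bits suffice. We report no numerical experiments.

\appendix

\section{Proofs}

For $S\subseteq[N]$, write $F(S)=\log\det K_S$, with $F(\emptyset)=0$, and
\[
\Gamma(S)=F(S)+F(S^c),\qquad\bar F=2^{-N}\sum_{S\subseteq[N]}F(S).
\]
Thus $\lr_0=-\Gamma/2$. We write $S+i$ for $S\cup\{i\}$, and $v(S)=\sum_{i\in S}v_i$ for $v\in\bbR^N$. For distinct $i,j\notin S$, let
\[
g_S(i,j)=F(S+i)+F(S+j)-F(S)-F(S+i+j).
\]
Lemma~\ref{lem:partial} shows that $0\leq g_S(i,j)\leq\ell$. Up to the end of the proof of Theorem~\ref{thm:main}, the constants $c$ and $C$ depend only on $d$, $s$ and $A_0$.

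\subsection*{Proofs of main results}

\begin{proof}[Proof of Proposition~\ref{prop:spacing}]
Put $\Theta=N^{1/(8s)}$ and $b=1+R^2$, and let $r$ be the number of eigenvalues in $[\lambda,\Theta\lambda]$. We may assume that $N$ exceeds a large constant and that $r\geq N^{1/2}$. We may also assume $b\leq\Theta$, since otherwise $r\leq N\leq b^8N^{1-1/s}$.

Let $\cV$ be the complex span of the $\phi_{z_i}$, on which $\bT$ is invertible. Let $\cU$ be spanned by the eigenvectors with eigenvalue at least $\lambda$, and $\cU'\subset\cU$ by those with eigenvalue greater than $\Theta\lambda$. Let $\Pi'$ be the orthogonal projection onto $\cU'$. Let $\bQ$ be the projection onto the orthogonal complement of $\cU'$ in $\cU$, which has rank $r$.

\emph{Step 1: differentiation nearly maps $\cU$ into $\cU'$.} Fix a unit vector $u\in\bbC^d$, and let $\bA$ be the restriction of $a_u$ to $\cV$. By \eqref{eq:ccr},
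\[
\bA\bT\bA^*=\sum_iw_i|u\cdot z_i|^2\phi_{z_i}\otimes\phi_{z_i}\preceq R^2\bT .
\]
Thus $\|\bT^{-1/2}\bA\bT^{1/2}\|_{\op}\leq R$, and so $\bA^*\bT^{-1}\bA\preceq R^2\bT^{-1}$. Also $\Id-\Pi'\preceq\Theta\lambda\bT^{-1}$ on $\cV$. Hence, for $f\in\cU$,
\begin{equation}\label{eq:leak}
\|(\Id-\Pi')\bA f\|^2\leq\Theta\lambda R^2\langle\bT^{-1}f,f\rangle\leq R^2\big(\|f\|^2+\Theta\|\bQ f\|^2\big).
\end{equation}

\emph{Step 2: comparing two determinants.} Let $\bM$ and $\bM'$ be the positive operators on $\cU$ and $\cU'$ with quadratic form $\|a_u^*f\|^2=\|f\|^2+\|\bA f\|^2$. Let $\bB=\Pi'\bA:\cU\to\cU'$. By \eqref{eq:leak},
\[
\bM\preceq b\Id+\bB^*\bB+\Theta b\,\bQ .
\]
For $f\in\cU'$, the vector $\bB^*f$ is the projection of $a_u^*f$ onto $\cU$, so $\bB\bB^*\preceq\bM'$. Since $\bQ$ has rank $r$ and $\dim\cU=\dim\cU'+r$, we get
\begin{align*}
\det\bM&\leq(1+\Theta)^r\det(b\Id+\bB^*\bB)=(1+\Theta)^rb^r\det(b\Id+\bB\bB^*)\\
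&\leq(2b\Theta)^r\det(\bM')\exp\big(b\trace(\bM'^{-1})\big).
\end{align*}
By the Schur complement formula, $\det\bM'/\det\bM$ is the determinant of $\bQ\bM^{-1}\bQ$ on the range of $\bQ$. By the arithmetic--geometric mean inequality, it is at most $(\trace(\bQ\bM^{-1})/r)^r$.

Let $\bJ_u=(a_ua_u^*)^{-1}$, a bounded operator on $\cF$. For $f\in\cU$,
\[
\langle\bM^{-1}f,f\rangle=\max_{h\in\cU}\big\{2\operatorname{Re}\langle f,h\rangle-\|a_u^*h\|^2\big\}\leq\langle\bJ_uf,f\rangle,
\]
and the same holds for $\bM'$ on $\cU'$. Combining these bounds and taking logarithms,
\begin{equation}\label{eq:detcomp}
0\leq r\log\frac{2b\Theta\trace(\bQ\bJ_u)}{r}+b\trace(\Pi'\bJ_u).
\end{equation}

\emph{Step 3: averaging over the direction.} The projections do not depend on $u$. Average \eqref{eq:detcomp} over $u$ uniform on the unit sphere of $\bbC^d$, and apply Jensen's inequality and Lemma~\ref{lem:average}. This gives
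\[
r\log\frac{r^{1/s}}{Cb\Theta\log(eN)}\leq CbN^{1-1/s}\log(eN).
\]
We have $r^{1/s}\geq\Theta^4$ and $b\leq\Theta$, so the fraction is at least $\Theta$ for large $N$. As $\log\Theta=(\log N)/(8s)$, it follows that $r\leq CbN^{1-1/s}$.
\end{proof}

We next bound the curvature of the log-partition function
\[
\Lambda(v)=\log\sum_{S\subseteq[N]}e^{F(S)+v(S)},\qquad v\in\bbR^N.
\]
This is a variance bound for a determinantal point process. For orthogonal polynomial ensembles, variances of order $N^{1-1/d}$ appear in \cite{bardenet}. They arise there because multiplication by a coordinate raises the degree by only one. Proposition~\ref{prop:spacing} takes the place of that fact.

\begin{lemma}\label{lem:variance}
Let $\varphi\in\mathrm{BL}_\eps$, identified with the vector $(\varphi(z_i))_{i\leq N}$. For all $v\in\bbR^N$ and $t\in\bbR$,
\[
\frac{d^2}{dt^2}\Lambda(v+t\varphi)\leq\Sigma:=CR^{17}\eps^{-1}N^{1-1/s}.
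\]
\end{lemma}

\begin{proof}
As $v$ is arbitrary, we may take $t=0$. Let $L=[e^{(v_i+v_j)/2}K_{ij}]$ and $H=L(I+L)^{-1}$. The second derivative is the variance of $\varphi(S)$ when $S$ is drawn with probability proportional to $\det L_S$. Under this law, $P(S'\subseteq S)=\det H_{S'}$ for every $S'$ \cite{kulesza}. The variance therefore equals
\begin{equation}\label{eq:var}
\sum_i\varphi_i^2H_{ii}-\sum_{i,j}\varphi_i\varphi_jH_{ij}^2=\sum_i\varphi_i^2(H-H^2)_{ii}+\frac12\sum_{i,j}(\varphi_i-\varphi_j)^2H_{ij}^2 .
\end{equation}

Define $\Phi:\bbC^N\to\cF$ by $\Phi e_i=e^{v_i/2}\phi_{z_i}$. Then $L=\Phi^*\Phi$ has the same non-zero eigenvalues as $\Phi\Phi^*$, to which Proposition~\ref{prop:spacing} applies. Let $E_-$, $E_0$ and $E_+$ be the spectral projections of $L$ for $(0,N^{-2})$, $[N^{-2},N^2]$ and $(N^2,\infty)$. The middle interval is a union of $32s$ intervals of ratio $N^{1/(8s)}$. So the rank of $E_0$ is at most $r:=CR^{16}N^{1-1/s}$, and we may assume $r\geq1$. Consequently,
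\[
\trace(H-H^2)\leq2r,\qquad\|H-E_+\|_{\Tr}\leq2r .
\]
In particular, the first sum on the right of \eqref{eq:var} is at most $2r$.

For a real unit vector $u$, let $D=\diag(u\cdot z_i)$, so that $\|D\|_{\op}\leq R$ and $\Phi D=a_u\Phi$. Lemma~\ref{lem:markov} gives $DLD\preceq(R+N)^2L$, that is, $\|L^{1/2}DL^{-1/2}\|_{\op}\leq R+N$. Hence
\[
\|E_+DE_-\|_{\Tr}\leq N\,\|E_+L^{-1/2}\|_{\op}\,(R+N)\,\|L^{1/2}E_-\|_{\op}\leq\frac{R+N}{N}\leq2R .
\]
It follows that
\[
\|[D,H]\|_{\Tr}\leq2R\|H-E_+\|_{\Tr}+2\|E_+DE_0\|_{\Tr}+2\|E_+DE_-\|_{\Tr}\leq10Rr .
\]
For $\omega\in\bbR^d$, let $O_\omega=\diag(e^{\mathrm i\,\omega\cdot z_i})$. Differentiating $e^{\mathrm itD}He^{-\mathrm itD}$ in $t$ shows that $\|[O_\omega,H]\|_{\Tr}\leq10Rr\|\omega\|$. Since $\|[O_\omega,H]\|_{\op}\leq2$,
\[
\sum_{i,j}|e^{\mathrm i\,\omega\cdot z_i}-e^{\mathrm i\,\omega\cdot z_j}|^2H_{ij}^2=\|[O_\omega,H]\|_{\HS}^2\leq20Rr\|\omega\| .
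\]
Averaging over $\omega\sim\cN(0,\eps^{-2}I_d)$ gives
\[
\sum_{i,j}\big(1-e^{-\|z_i-z_j\|^2/(2\eps^2)}\big)H_{ij}^2\leq10\sqrt d\,Rr/\eps .
\]
Finally, $(\varphi_i-\varphi_j)^2\leq\min\{4,\|z_i-z_j\|^2/\eps^2\}$, and $\min\{4,x\}\leq5(1-e^{-x/2})$ for $x\geq0$. The last term of \eqref{eq:var} is thus at most $25\sqrt d\,Rr/\eps$.
\end{proof}

For $p\in[0,1]^N$, let $S_p$ contain each index $i$ independently with probability $p_i$, and put $f(p)=\bbE F(S_p)$. This is the multilinear extension of $F$ \cite{ccpv}. The next proof writes its Hessian as an average of matrices that are nearly semidefinite. Dughmi, Roughgarden and Yan \cite{dry} used this device for matroid rank functions.

\begin{lemma}\label{lem:concave}
The function $\tilde f(p)=f(p)-3\ell\sum_i(1-p_i)\log(1-p_i)$ is concave on $[0,1]^N$.
\end{lemma}

\begin{proof}
For $S\subseteq[N]$, let $G_S$ be the matrix indexed by $S^c$ with zero diagonal and off-diagonal entries $g_S(i,j)$. By Lemma~\ref{lem:partial}, $g_S(i,j)=-\log(1-\Omega_{ij}^2)$ for a correlation matrix $\Omega$ whose off-diagonal entries satisfy $\Omega_{ij}^2\leq1-e^{-\ell}$. Writing $\Omega^{\circ m}$ for the entrywise power, we have
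\[
G_S=\sum_{m\geq1}\frac1m\big(\Omega^{\circ2m}-I\big).
\]
The Schur product theorem gives $\Omega^{\circ2m}-I\succeq-I$. Bounding row sums gives $\|\Omega^{\circ2m}-I\|_{\op}\leq N(1-e^{-\ell})^m$. Use the first bound for $m\leq m_0=\lceil Ne^\ell\rceil$ and the second for $m>m_0$. Then
\[
G_S\succeq-\Big(1+\log m_0+\frac{Ne^\ell}{m_0}\Big)I\succeq-\big(2+\log(2N)+\ell\big)I\succeq-3\ell I .
\]
Now let $p\in(0,1)^N$. We have $\partial_i^2f=0$, and for $i\neq j$,
\[
\partial_i\partial_jf(p)=-\bbE\,g_{S_p\setminus\{i,j\}}(i,j)=-\frac{\bbE\big[\mathbf 1\{i,j\notin S_p\}\,g_{S_p}(i,j)\big]}{(1-p_i)(1-p_j)} .
\]
For $\xi\in\bbR^N$, put $\zeta_i=\xi_i/(1-p_i)$. Then
\[
\xi^\top\nabla^2f(p)\,\xi=-\bbE\sum_{i,j\notin S_p}\zeta_i\zeta_j(G_{S_p})_{ij}\leq3\ell\,\bbE\sum_{i\notin S_p}\zeta_i^2=3\ell\sum_i\frac{\xi_i^2}{1-p_i}.
\]
The second derivative of $(1-t)\log(1-t)$ is $1/(1-t)$, so $\nabla^2\tilde f\preceq0$ in the open cube. Concavity extends to the closed cube by continuity.
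\end{proof}

\begin{lemma}\label{lem:tail}
The mean of $\Gamma(S)$ under $P_\sigma$ is at least $2\bar F$, and for all $t\in\bbR$,
\[
P_\sigma\big(\Gamma(S)\leq2\bar F-t\big)\leq2e^{-t/(3n\ell)} .
\]
\end{lemma}

\begin{proof}
Generate the split by drawing a uniform perfect matching of $[N]$, and then letting independent signs $\eta_1,\dots,\eta_n$ select one index from each pair. We condition on the matching throughout.

For a pair $\{i,j\}$ and a set $S$ disjoint from it, $g_S(i,j)\geq0$ gives
\[
\tfrac12\{F(S+i)+F(S+j)\}\geq\tfrac14\{F(S)+F(S+i)+F(S+j)+F(S+i+j)\}.
\]
So the mean of $F$ does not decrease when we select exactly one index from a pair, instead of selecting each independently. Applying this to one pair after another gives $\bbE\Gamma\geq2\bar F$.

Let $D_a\Gamma$ be half the difference between the values of $\Gamma$ at $\eta_a=1$ and $\eta_a=-1$. Take two pairs $\{i,i'\}$ and $\{j,j'\}$, and let $S$ be the selection from the other pairs. The corresponding mixed difference of $F$ is
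\[
\pm\tfrac14\{g_S(i,j)-g_S(i',j)-g_S(i,j')+g_S(i',j')\}\in[-\ell/2,\ell/2].
\]
Hence $|D_aD_b\Gamma|\leq\ell$ for $a\neq b$. Moreover, $\Gamma$ is an even function of $\eta$, so $D_a\Gamma$ is odd and has mean zero. The bounded differences inequality gives $\bbE e^{\theta D_a\Gamma}\leq e^{\theta^2n\ell^2/2}$ for all real $\theta$. By Jensen's inequality the same holds for $\xi_a=\bbE[D_a\Gamma\mid\eta_1,\dots,\eta_{a-1}]$. Integrating over a Gaussian $\theta$ yields
\[
\bbE e^{y\xi_a^2}\leq(1-2yn\ell^2)^{-1/2},\qquad0\leq y<1/(2n\ell^2).
\]
The martingale decomposition of $\Gamma$ is $\Gamma-\bbE\Gamma=\sum_a\eta_a\xi_a$. Since $\cosh x\leq e^{x^2/2}$, the variable $\exp(-2\theta\sum_a\eta_a\xi_a-2\theta^2\sum_a\xi_a^2)$ has mean at most $1$. Take $\theta=1/(3n\ell)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\bbE e^{-\theta(\Gamma-\bbE\Gamma)}\leq\Big(\bbE e^{2\theta^2\sum_a\xi_a^2}\Big)^{1/2}\leq\max_a\Big(\bbE e^{2\theta^2n\xi_a^2}\Big)^{1/2}\leq(5/9)^{-1/4}\leq2 .
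\]
Markov's inequality, followed by averaging over the matching, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p^*=(\frac12,\dots,\frac12)$ and $v=-\nabla\tilde f(p^*)$. At the indicator vector of a set $S$, the function $\tilde f$ equals $F(S)$. Also $\tilde f(p^*)\leq\bar F+2N\ell$. By Lemma~\ref{lem:concave}, $\tilde f$ lies below its tangent plane at $p^*$, so
\[
F(S)+v(S)\leq\bar F+2N\ell+\tfrac12v([N])\qquad\textnormal{for all }S\subseteq[N].
\]
There are $2^N$ subsets, and hence $\Lambda(v)\leq\bar F+3N\ell+\frac12v([N])$.

Fix a split $S$, a function $\varphi\in\mathrm{BL}_\eps$ and $t\in\bbR$. Put $\Delta=\int\varphi\,d(\bbP_S-\bbP_{S^c})$. Keep only the term $S$ in $\Lambda(v+t\varphi)$, and only the term $S^c$ in $\Lambda(v-t\varphi)$. Together with Lemma~\ref{lem:variance}, this gives
\[
\Gamma(S)+v([N])+tn\Delta\leq\Lambda(v+t\varphi)+\Lambda(v-t\varphi)\leq2\Lambda(v)+t^2\Sigma .
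\]
Choosing $t=n\Delta/(2\Sigma)$, we obtain $\Gamma(S)\leq2\bar F+6N\ell-n^2\Delta^2/(4\Sigma)$. Optimising over $\eps$ and $\varphi$ shows that every split satisfies
\begin{equation}\label{eq:key}
\lr_0(S)\geq-\bar F-6n\ell+cR^{-17}n^{1+1/s}\rho^2(\bbP_S,\bbP_{S^c}).
\end{equation}
By \eqref{eq:key} and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:quantile}
-\bar F-6n\ell\leq q^0_{1-\alpha}\leq-\bar F+\tfrac32n\ell\log(2/\alpha).
\end{equation}
For $\gamma=0$, \eqref{eq:main} follows from \eqref{eq:key} at $S=S_0$ and \eqref{eq:quantile}. The bound \eqref{eq:pvalue} follows from \eqref{eq:key} and Lemma~\ref{lem:tail} with $t=2\bar F-\Gamma(S_0)$, after decreasing $c$.

If $0<n\gamma\leq\lambda_{\min}(K)$, then $K_S\preceq K_S+n\gamma I\preceq2K_S$ for every $S$. By \eqref{eq:gram}, the difference $\lr_\gamma(S)-\lr_0(S)$ then varies over splits by at most $n\log2+1\leq2n$. This affects only the constant $C$ in the two bounds.
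\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $\rho=\rho(\bbP,\bbQ)$, and choose $\eps$ and $\varphi\in\mathrm{BL}_\eps$ with $\sqrt\eps\int\varphi\,d(\bbP-\bbQ)\geq3\rho/4$. The empirical counterpart of this quantity is an unbiased sum of $2n$ independent terms, each confined to an interval of length $2/n$. By Hoeffding's inequality, $\rho(\bbP_n,\bbQ_n)\geq\rho/2$ with probability at least $1-e^{-n\rho^2/64}$. If also $\delta\geq n^{-b}$, then $\ell\leq2\log(8nR)+2b\log n$. For $C'$ large enough, the right side of \eqref{eq:main} is then positive. This proves part 1.

For part 2, draw all $2n$ points independently and uniformly from $[0,1]^d$. Put $\eps=(4n)^{-1/d}/2$ and $\varphi(x)=\min\{1,\min_j\|x-Y_j\|/\eps\}$. This function vanishes at every $Y_j$, and equals $1$ outside a set of volume at most $1/4$. So, with probability tending to one,
\[
\rho^2(\bbP_n,\bbQ_n)\geq\eps/4\geq n^{-1/d}/16 .
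\]
Also $P(\delta<n^{-2})\leq N^2(2n^{-2})^d\to0$. A level-$\alpha$ test has average rejection probability at most $\alpha$. Hence some configuration with both properties is rejected with probability at most $\alpha+o(1)$. Take the laws of the observations to be the point masses of that configuration.
\end{proof}

For Theorem~\ref{thm:limit} we need a law of large numbers for Gram determinants. For $x\in\cX^n$, let $K_x$ be its Gram matrix and $\mu_x$ its empirical measure. Set
\[
U_n(x)=\frac{\log|V_{\cA_n}(x)|}{n\kappa},\qquad F_n(x)=\frac{\log\det K_x+c_n}{2n\kappa},\qquad c_n=\sum_{\beta\in\cA_n}\log\beta! .
\]
The energy is known to describe the \emph{best} configurations near a given measure \cite[Theorem~2.2]{bl12}. We need \emph{typical} ones. The smoothing argument below is close in spirit to the sub-mean inequality of Berman \cite{berman}.

\begin{lemma}\label{lem:lln}
Let $x_1,x_2,\dots$ be independent points of a cube $\cX$ with uniformly bounded densities, and write $x=(x_1,\dots,x_n)$. Suppose that $\mu_x\to\mu$ weakly, almost surely. Then $\cE(\mu)$ is finite, and both $U_n(x)$ and $F_n(x)$ converge in probability to $-\cE(\mu)$.
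\end{lemma}

\begin{proof}
By Lemma~\ref{lem:binet}, for every $v\in C(\cX)$, almost surely,
\begin{equation}\label{eq:sandwich}
U_n(x)-o(1)\leq F_n(x)\leq\tau(v)+\int v\,d\mu+o(1).
\end{equation}
It remains to bound $U_n(x)$ from below.

\emph{Step 1: smoothing.} For $0<\eps\leq1$ and $y\in\cX^n$, let $U_n^\eps(y)$ be the mean of $U_n(y+\eps\zeta)$, where the $nd$ coordinates of $\zeta$ are independent and uniform on the complex unit circle. It is finite because $V_{\cA_n}$ is a non-zero polynomial. In each scalar coordinate $t$, this polynomial has degree at most $\kappa$. By Jensen's formula, averaging over the circle replaces each term $\log|t-t_0|$, with $t_0$ a root, by $\log\max\{|t-t_0|,\eps\}$. The new term is at least as large, it is $1/\eps$-Lipschitz, and the increase has integral at most $2\eps$ over $t\in\bbR$. Treating the coordinates one at a time, we get
\begin{equation}\label{eq:smooth}
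U_n\leq U_n^\eps,\qquad|U_n^\eps(y)-U_n^\eps(y')|\leq\frac{\sqrt d}{\eps}W_1(\mu_y,\mu_{y'}),\qquad\bbE[U_n^\eps(x)-U_n(x)]\leq C\eps .
\end{equation}
The second bound uses the symmetry of $U_n^\eps$. The third uses the bound on the densities, and $C$ does not depend on $n$ or $\eps$.

Expanding the determinant shows that $U_n^\eps$ is bounded above, uniformly in $n$. Since $\max U_n\to\tau(0)$ by Lemma~\ref{lem:binet}, the first two bounds in \eqref{eq:smooth} show that it is also bounded below for large $n$. Take $\eps=1$. By the third bound, there is a constant $C_1$ such that $U_n(x)\geq-C_1$ with probability at least $1/2$ for large $n$. With \eqref{eq:sandwich}, this gives $-\tau(0)\leq\cE(\mu)\leq C_1$.

\emph{Step 2: concavity.} Fix $\eps$, and define $\bar U_n(\nu)=\int U_n^\eps\,d\nu^{\otimes n}$ for $\nu\in\cP(\cX)$. We claim that $\bar U_n$ is concave. Along a segment, its second derivative is a positive multiple of an average, over $y_3,\dots,y_n\in\bbC^d$, of
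\begin{equation}\label{eq:second}
\iint\log|V_{\cA_n}(y,y',y_3,\dots,y_n)|^2\,d\xi(y)\,d\xi(y').
\end{equation}
Here $\xi$ is the difference of two smoothed probability measures on $\bbC^d$. The integrals converge absolutely, since $\log|V_{\cA_n}|$ is bounded above and $U_n^\eps$ is bounded.

For almost every $y_3,\dots,y_n$, the corresponding $n-2$ rows are linearly independent. The determinant is then an alternating form on a two-dimensional quotient space. It therefore equals $\det(\pi(y),\pi(y'))$ for a non-zero polynomial map $\pi:\bbC^d\to\bbC^2$. With $\hat\pi=\pi/\|\pi\|$, the integrand in \eqref{eq:second} is
\[
\log\|\pi(y)\|^2+\log\|\pi(y')\|^2-\sum_{m\geq1}\frac1m|\langle\hat\pi(y),\hat\pi(y')\rangle|^{2m}.
\]
The first two terms are integrable, by Jensen's formula as in Step 1, and contribute nothing because $\xi$ has total mass zero. Each term of the series is a positive semidefinite kernel. So \eqref{eq:second} is non-positive, as claimed.

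\emph{Step 3: duality.} By \eqref{eq:smooth}, the functions $\bar U_n$ are uniformly Lipschitz in $W_1$ and uniformly bounded on the compact space $\cP(\cX)$. The expected $W_1$ distance between a measure on $\cX$ and the empirical measure of $n$ draws from it tends to zero, uniformly in the measure. Hence $\bar U_n(\mu_y)-U_n^\eps(y)\to0$ uniformly in $y\in\cX^n$.

By the Arzel\`a--Ascoli theorem, every subsequence of $(\bar U_n)$ has a uniform limit point $\bar U$. It is continuous and concave, so $\bar U(\mu)$ is the infimum of $\int v\,d\mu$ over those $v\in C(\cX)$ with $\int v\,d\nu\geq\bar U(\nu)$ for all $\nu$. For such a $v$, the bound $U_n\leq U_n^\eps$ and Lemma~\ref{lem:binet} give $\tau(v)\leq0$. Then $\int v\,d\mu\geq\tau(v)+\int v\,d\mu\geq-\cE(\mu)$, and so $\bar U(\mu)\geq-\cE(\mu)$.

It follows that $\liminf_nU_n^\eps(x)\geq-\cE(\mu)$ almost surely. By \eqref{eq:smooth} and Markov's inequality,
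\[
\limsup_nP\big(U_n(x)<-\cE(\mu)-2\sqrt\eps\big)\leq C\sqrt\eps .
\]
Letting $\eps\to0$ and using \eqref{eq:sandwich} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take $s=d$, and let $\bbM=(\bbP+\bbQ)/2$. The densities are bounded, so $\delta\geq n^{-2}$ with probability tending to one, and $n\ell=o_P(n\kappa)$.

We first find $\bar F$. By Lemma~\ref{lem:tail}, $2\bar F$ is at most the maximum of $\Gamma$ over splits. By Lemma~\ref{lem:binet}, for every $v\in C(\cX)$,
\[
\bar F+c_n\leq2n\kappa\Big(\tau(v)+\int v\,d\bbM_n+o(1)\Big).
\]
For the reverse bound, let $S_1$ be the split into $(X_1,Y_2,X_3,\dots)$ and $(Y_1,X_2,Y_3,\dots)$. Lemma~\ref{lem:lln} applies to both halves with $\mu=\bbM$, and $2\bar F\geq\Gamma(S_1)-12n\ell$ by \eqref{eq:key}. Together, these give
\[
\bar F=-c_n-2n\kappa\{\cE(\bbM)+o_P(1)\}.
\]
Applying Lemma~\ref{lem:lln} to the two observed samples gives
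\[
\lr_0(S_0)=c_n+n\kappa\{\cE(\bbP)+\cE(\bbQ)+o_P(1)\}.
\]
By \eqref{eq:quantile}, $q^0_{1-\alpha}=-\bar F+o_P(n\kappa)$. Since $\kappa\sim(d!\,n)^{1/d}$, the limit follows.

Almost surely $\liminf\rho(\bbP_n,\bbQ_n)\geq\rho(\bbP,\bbQ)$, so \eqref{eq:main} gives $J\geq c'\rho^2$. Finally, the convergence $U_n(x)\to-\cE(\mu)$ shows that the energy of a bounded density does not depend on the cube containing its support. For $n=\binom{\kappa+d}{d}$, an invertible affine map acts linearly on the polynomials of degree at most $\kappa$, and so multiplies $V_{\cA_n}$ by a constant. It therefore shifts the three energies by the same amount, and leaves $J$ unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Let $\eps=n^{-a}$ and $j_0=\lceil b/a\rceil$. Choose an integer $m>4j_0$ with $a(m-1)>b+1/2$. Let $\mathsf P_m$ be the Legendre polynomial of degree $m$, and let $\nu_\pm$ have densities $(1\pm\mathsf P_m)/2$ on $[-1,1]$. These laws share their moments of order less than $m$ with the uniform law $\nu$. Let $\bbP^{(n)}$ and $\bbQ^{(n)}$ be their images under $t\mapsto\eps te_1$.

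Testing against a small multiple of $\mathsf P_m(x_1/\eps)$, extended by constants for $|x_1|>\eps$, shows that $\rho^2$ is at least of order $\eps$. Also $P(\delta<n^{-4})=O(n^{-2}/\eps)$. Part 1 now follows from Theorem~\ref{thm:power} with $s=2$.

For part 2, write $\gamma=\gamma_n$. In the basis $z_1^j/\sqrt{j!}$, the feature vector of $\eps te_1$ is $e^{-\eps^2t^2/2}(\eps^jt^j/\sqrt{j!})_{j\geq0}$. Multiply the $j$th coordinate by $(\gamma+\eps^{2j}/j!)^{-1/2}$. The feature vector and the ridge become
\[
\chi_t=e^{-\eps^2t^2/2}\big(\sqrt{w_j}\,t^j\big)_{j\geq0}\quad\textnormal{and}\quad\diag(1-w_j),\qquad w_j=\frac{\eps^{2j}/j!}{\gamma+\eps^{2j}/j!}.
\]
The divergence \eqref{eq:T} is unchanged by this linear substitution. We have $w_0\geq1/2$ and $w_1\geq\eps^2/2$, and for $j\geq1$,
\[
w_j/w_1\leq\min\{1,(\eps^{2j-2}+\eps^{2j}n^b)/j!\}.
\]
Thus $\sum_{j>j_0}w_j/w_1\to0$. It suffices to prove the claim along subsequences on which $w_j$ converges for every $j$, and $w_j/w_1$ converges for every $j\geq1$. Along such a subsequence,
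\[
\Psi_n(t)=w_1^{-1/2}\big(\chi_t-\chi_0,\ \chi_t\otimes\chi_t-\chi_0\otimes\chi_0\big)
\]
converges uniformly on $[-1,1]$ to a non-constant polynomial map $\Psi$ of degree at most $2j_0$. Here the second component carries the Hilbert--Schmidt norm. Taylor's theorem for $x\mapsto(\phi_x,\phi_x\otimes\phi_x)$ at the origin gives
\[
\Big\|\int\Psi_n\,d(\nu_+-\nu_-)\Big\|=O\big(w_1^{-1/2}\gamma^{-1}\eps^m\big)=o(n^{-1/2}).
\]

The next statements hold both for the observed split and for a random one. Let $Z_n$ be $\sqrt n$ times the difference between the means of $\Psi$ over the two halves. By the last display and a second moment bound, replacing $\Psi$ by $\Psi_n$ changes $Z_n$ by $o_P(1)$. Since $m>4j_0$, the map $\Psi$ has the same mean and covariance under $\nu_+$, $\nu_-$ and $\nu$. So $Z_n$ converges in law to $Z\sim\cN(0,2\operatorname{Cov}_\nu\Psi)$. For the observed split this is the central limit theorem. For the random split it holds conditionally on the data, by the permutation central limit theorem \cite{hoeffding}.

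The regularised covariance of either half converges in probability, in operator norm, to
\[
\bC=\lim\Big\{\int\chi_t\otimes\chi_t\,d\nu+\diag(1-w_j)\Big\}.
\]
This is the identity plus an operator of finite rank. It is injective, because the monomials are linearly independent in $L^2(\nu)$, and hence it is invertible. For small self-adjoint $\bA$ we have $-\log\dettwo(\Id+\bA)=\frac12\|\bA\|_{\HS}^2\{1+O(\|\bA\|_{\op})\}$. Therefore $n\test_\gamma/w_1=\mathsf q(Z_n)+o_P(1)$ and $n\lr_\gamma/w_1=\frac12\mathsf q(Z_n)+o_P(1)$, where
\[
\mathsf q(h,\bA)=\tfrac12\|\bC^{-1/2}h\|^2+\tfrac14\|\bC^{-1/2}\bA\bC^{-1/2}\|_{\HS}^2 .
\]
The distribution function of $\mathsf q(Z)$ is continuous, and strictly increasing on $(0,\infty)$. After normalisation, the observed statistic converges in law to this limit, and the permutation quantile converges in probability to its $(1-\alpha)$-quantile. The power thus tends to $\alpha$. For MMD, use the same argument with $\Psi_n(t)=(\phi_{\eps te_1}-\phi_0)/\eps$ and with $\mathsf q$ the squared norm.
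\end{proof}

\subsection*{Auxiliary results}

In the first three lemmas, $\cV$ is the complex span of $\phi_{z_1},\dots,\phi_{z_N}$, for distinct points $z_i\in\cX$.

\begin{lemma}\label{lem:markov}
For every unit vector $u\in\bbC^d$ and every $f\in\cV$, we have $\|a_uf\|\leq(R+N)\|f\|$.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_N$ be the Gram--Schmidt basis obtained from the $\phi_{z_i}$. In this basis, the restriction $\bA$ of $a_u$ to $\cV$ is upper triangular, with diagonal entries $u\cdot z_i$. The vector $\bA^*h_i$ is the projection of $a_u^*h_i$ onto $\cV$, so \eqref{eq:ccr} gives $\|\bA^*h_i\|^2\leq\|\bA h_i\|^2+1$. Summing over $i\leq j$,
\[
\sum_{i\leq j<l}|\bA_{il}|^2=\sum_{i\leq j}\big(\|\bA^*h_i\|^2-\|\bA h_i\|^2\big)\leq j .
\]
Summing over $j<N$ shows that the strictly upper triangular part has Hilbert--Schmidt norm at most $N$. The diagonal part has operator norm at most $R$.
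\end{proof}

\begin{lemma}\label{lem:partial}
For $S\subseteq[N]$, let $\Omega$ be the matrix of cosines between the residuals of the vectors $\phi_{z_i}$, $i\notin S$, after projection onto the span of $\{\phi_{z_l}:l\in S\}$. For distinct $i,j\notin S$,
\[
0\leq g_S(i,j)=-\log(1-\Omega_{ij}^2)\leq\ell .
\]
Moreover, $(K^{-1})_{ii}\leq e^{N\ell}$ for every $i$.
\end{lemma}

\begin{proof}
Let $\sigma_S(i)$ be the length of the residual of $\phi_{z_i}$. Then $F(S+i)-F(S)=\log\sigma_S^2(i)$, and $\sigma_{S+j}^2(i)=\sigma_S^2(i)(1-\Omega_{ij}^2)$. This proves the identity and the lower bound.

For the upper bound, let $f\in\cV$ be the residual of $\phi_{z_i}$, normalised to unit length. It vanishes at $z_l$ for $l\in S$, and $\langle f,\phi_{z_i}\rangle=\sigma_S(i)$. With $u=(z_i-z_j)/\|z_i-z_j\|$, put
\[
h(z)=\big(u\cdot(z-z_j)\big)f(z),\qquad\textnormal{that is,}\qquad h=a_u^*f-(u\cdot z_j)f .
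\]
Then $h$ vanishes at $z_l$ for all $l\in S+j$, and $\langle h,\phi_{z_i}\rangle=\|z_i-z_j\|\sigma_S(i)$. By \eqref{eq:ccr} and Lemma~\ref{lem:markov}, $\|h\|\leq2R+N+1\leq4NR$. Hence
\[
\sigma_{S+j}(i)\geq\frac{\langle h,\phi_{z_i}\rangle}{\|h\|}\geq\frac{\delta}{4NR}\,\sigma_S(i),
\]
which says that $g_S(i,j)\leq\ell$. Iterating from $\sigma_\emptyset(i)=1$ gives $(K^{-1})_{ii}=\sigma_{[N]\setminus\{i\}}^{-2}(i)\leq e^{N\ell}$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\Pi$ be an orthogonal projection of rank $j\geq1$ with range in $\cV$. Let $u$ be uniform on the unit sphere of $\bbC^d$, and $\bJ_u=(a_ua_u^*)^{-1}$. Under (A1),
\[
\bbE\trace(\Pi\bJ_u)\leq Cj^{1-1/s}\log(ej),
\]
where $C$ depends only on $d$, $s$ and $A_0$.
\end{lemma}

\begin{proof}
For $u=e_1$, the operator $\bJ_u$ multiplies $z^\beta$ by $1/(1+\beta_1)$. A general $\bJ_u$ is its conjugate by a unitary change of variables. The unitary group acts irreducibly on the homogeneous polynomials of degree $m$. By Schur's lemma, $\bbE\bJ_u$ therefore acts on them as a scalar $\theta_m$, equal to the average of $1/(1+\beta_1)$ over $|\beta|=m$. The most frequent value of $\beta_1$ is zero, and its frequency is $(d-1)/(m+d-1)\leq d/(m+1)$. Hence
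\[
\theta_m\leq d\,\frac{1+\log(m+1)}{m+1}.
\]
Let $\mathbf P_m$ be the projection onto the polynomials of degree at most $m$. A polynomial that vanishes on $\cX$ is orthogonal to $\cV$. By (A1),
\[
\trace(\Pi\mathbf P_m)\leq\operatorname{rank}(\Pi\mathbf P_m)\leq\min\{j,A_0(m+1)^s\}.
\]
Grouping the degrees according to $2^i\leq m+1<2^{i+1}$, we obtain
\[
\bbE\trace(\Pi\bJ_u)\leq d\sum_{i\geq0}(1+i)2^{-i}\min\{j,A_02^{(i+1)s}\}.
\]
Split the sum where $2^i$ passes $j^{1/s}$. Since $s\geq2$, each part is at most $Cj^{1-1/s}\log(ej)$.
\end{proof}

\begin{lemma}\label{lem:binet}
Let $\cX$ be a cube and $v\in C(\cX)$. The limit \eqref{eq:tau} holds along all integers $n$, and, uniformly in $x\in\cX^n$,
\[
U_n(x)-o(1)\leq F_n(x)\leq\tau(v)+\int v\,d\mu_x+o(1).
\]
\end{lemma}

\begin{proof}
Constants in this proof depend on $\cX$ and $v$. Write $\cA!=\prod_{\beta\in\cA}\beta!$. By the Cauchy--Binet formula,
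\begin{equation}\label{eq:binet}
\det K_x=e^{-\sum_i\|x_i\|^2}\sum_{|\cA|=n}\frac{V_\cA(x)^2}{\cA!}.
\end{equation}
Keeping only the term $\cA=\cA_n$ gives the lower bound on $F_n$.

With $\kappa=\kappa_n$ fixed, let $\Delta(\cA)$ be the maximum of $|V_\cA(y)|e^{-\kappa\sum_iv(y_i)}$ over $y\in\cX^{|\cA|}$. If $|\cA|<\binom{\kappa+d}{d}$ and $\beta\notin\cA$, expansion along the column $\beta$ gives
\begin{equation}\label{eq:add}
\Delta(\cA\cup\{\beta\})\leq C^{\max\{\kappa,|\beta|\}}\Delta(\cA).
\end{equation}
If, in addition, all degrees in $\cA\cup\{\beta\}$ are at most $\kappa$, then
\begin{equation}\label{eq:remove}
\Delta(\cA)\leq C^\kappa\Delta(\cA\cup\{\beta\}).
\end{equation}
Indeed, $\pm V_\cA(y)$ is a coefficient of $V_{\cA\cup\{\beta\}}(y,\cdot)$, viewed as a polynomial in the last point. The coefficients of a polynomial of degree at most $\kappa$ are at most $C^\kappa$ times its supremum on the cube, as one sees by expanding in Chebyshev polynomials.

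The set $\cA_n$ lacks only $O(\kappa^{d-1})$ of the multi-indices of degree at most $\kappa$. By \eqref{eq:add} and \eqref{eq:remove}, adding them changes $\log\Delta$ by $O(\kappa^d)=o(n\kappa)$. Hence $\log\Delta(\cA_n)=n\kappa\{\tau(v)+o(1)\}$ along all $n$.

Any set $\cA$ of size $n$ arises from $\cA_n$ by removing some indices, of degree at most $\kappa$, and adding equally many, of degree at least $\kappa$. Apply \eqref{eq:remove} and \eqref{eq:add} to these steps, use $d^{-|\beta|}|\beta|!\leq\beta!\leq|\beta|!$, and sum over the removed and added sets. This gives
\[
\sum_{|\cA|=n}\frac{\Delta(\cA)^2}{\cA!}\leq\frac{\Delta(\cA_n)^2}{\cA_n!}\prod_{|\beta|\leq\kappa}\Big(1+C^\kappa\frac{|\beta|!}{\kappa!}\Big)\prod_{|\beta|\geq\kappa}\Big(1+C^{|\beta|}\frac{\kappa!}{|\beta|!}\Big).
\]
Fix $\theta\in(0,1)$, and recall that $i!/j!\leq1/(j-i)!$ for $i\leq j$. For large $\kappa$, each factor with $\big||\beta|-\kappa\big|\geq\theta\kappa$ is therefore at most $1+e^{-\max\{\kappa,|\beta|\}}$, and the product of these factors tends to $1$. There are $O(\theta\kappa^d)$ other factors, each at most $1+C^{2\kappa}$. As $\theta$ is arbitrary, the two products together are $e^{o(n\kappa)}$. The upper bound on $F_n$ now follows from \eqref{eq:binet}.
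\end{proof}

\end{document}
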